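\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\xd}{x^\dagger}
\newcommand{\pq}{\psi_{\mathrm{QO}}}
\newcommand{\half}{\frac12}

\title{Heuristic Parameter Choice with Weakly Bounded Noise:\\ The Price of an Unknown Noise Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Hanke-Raus and heuristic discrepancy rules for ill-posed problems with weakly bounded noise do not use the noise level. They do contain an exponent $q$, which has to match both a noise condition and the index $p\le q$ of the norm in which the noise is small. We determine how far this information can be dropped. For compact operators with bounded ratios of consecutive singular values, we characterise the families of pairs $0\le p\le q\le\half$ on which a single noise-level-free method can converge. We also find the best exponents of its uniform rates under H\"older source conditions of order at most one. One parameter choice rule for Tikhonov regularisation attains all exponents of a given family up to a logarithm. Under a regularity condition on the solution, a rule that knows neither $p$ nor $q$ is of optimal order whenever $p<q$. Its error constant is exponential in the regularity constant. For $p>0$, this is unavoidable for any method that converges for all such pairs.
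\end{abstract}

\section{Introduction}
Suppose that $T:X\to Y$ is a compact linear operator of infinite rank between Hilbert spaces, and that the solution $\xd$ of
\[ Tx=y \]
is to be recovered from data $y^\delta=y+e$. After restricting the spaces and scaling, $T$ is injective with dense range and $\|T\|=1$. We write $Tv_i=\sqrt{\lambda_i}\,u_i$, with $1=\lambda_1\ge\lambda_2\ge\dots>0$, for its singular value decomposition. The noise has coefficients $e_i$ with respect to $\{u_i\}$ and is \emph{weakly bounded} (cf.~\cite{egger,eln,mt}):
\[
\|e\|_p^2:=\sum_i\lambda_i^{2p}|e_i|^2\le\eta^2\qquad\text{for some }p\in[0,\tfrac12].
\]
The space on which $\|\cdot\|_p$ is finite is denoted by $Y_p$. Tikhonov regularisation gives $x_\alpha^\delta:=(T^*T+\alpha I)^{-1}T^*y^\delta$, and $x_\alpha$ is the same expression with $y$ in place of $y^\delta$.

By the Bakushinskii veto \cite{veto}, a method that ignores $\eta$ can converge only if the noise is restricted. The usual restriction goes back to \cite{kn,kind}. For $q\in[0,\half]$, put
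\[
H^2(\alpha,e):=\sum_{\lambda_i>\alpha}\frac{|e_i|^2}{\lambda_i},\qquad
U_q^2(\alpha,e):=\sum_{\lambda_i\le\alpha}\frac{\lambda_i^{2q}}{\alpha^{2q+1}}|e_i|^2,
\]
\[
\N_{2q}(K):=\big\{e\in Y_q\setminus\{0\}:\ H(\alpha,e)\le K\,U_q(\alpha,e)\text{ for all }\alpha\in(0,1]\big\}.
\]
The inequality becomes more restrictive as $q$ increases. We call a pair $(p,q)$ with $0\le p\le q\le\half$ a \emph{noise model}. It describes noise that lies in some $\N_{2q}(K)$ and is small in $\|\cdot\|_p$. For rates, one assumes the source condition
\begin{equation}\label{source}
\xd=(T^*T)^\mu\omega,\qquad\|\omega\|\le\rho,\qquad0<\mu\le1,
\end{equation}
and sometimes also the \emph{regularity condition} with a constant $D\ge1$,
\begin{equation}\label{reg}
\sum_{\lambda_i\le\alpha}|\langle\xd,v_i\rangle|^2\le D\sum_{\lambda_i>\alpha}\frac{\alpha^2}{\lambda_i^2}|\langle\xd,v_i\rangle|^2\qquad\text{for all }\alpha\in(0,1).
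\end{equation}

Kindermann and Raik \cite{kr} proved H\"older rates for the quasi-optimality rule in the models $(p,\half)$, and for a modified Hanke-Raus rule in the model $(p,q)$ when $\mu\le1-q$. They treated a modified heuristic discrepancy rule in the same way. Under \eqref{reg}, they obtained the optimal order $\eta^{2\mu/(2\mu+2p+1)}$. The quasi-optimality rule has no free exponent, but it needs the strongest noise condition. The modified rules accept weaker conditions, but they apply $(TT^*)^q$ to the residual, so the user has to supply $q$. A user who does not know $\eta$ will rarely know $p$ or $q$. We therefore ask whether these results can be merged, so that one method serves several models.

A \emph{method} is any map $R:Y_{1/2}\to X$. It need not be continuous or related to Tikhonov regularisation. Its worst-case error is
\[
E^K_{p,q}(\xd,\eta):=\sup\big\{\|R(T\xd+e)-\xd\|:\ e\in\N_{2q}(K),\ \|e\|_p\le\eta\big\}.
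\]
We say that $R$ \emph{converges in $(p,q)$ with constant $K$} if this error tends to zero as $\eta\to0$ for every $\xd\in X$. If no constant is named, we mean all $K$.

A family $\F$ of models is \emph{compatible} if it does not contain two members $(p',p')$ and $(p,q)$ with $p'<p$. For a member $(p,q)$ of a compatible family, define the \emph{effective index}
\begin{equation}\label{peff}
p_\F:=p+\sup\Big\{\big(p'+\tfrac12\big)\frac{p-q'}{q'-p'}:\ (p',q')\in\F,\ q'<p\Big\}\in[p,\infty],
\end{equation}
where $\sup\emptyset:=0$. Our upper bounds hold for every $T$. The lower bounds assume that
\begin{equation}\label{gap}
\lambda_{i+1}\ge\gamma\lambda_i\qquad\text{for all $i$ and some }\gamma\in(0,1),
\end{equation}
which includes $\lambda_i\sim i^{-s}$ and $\lambda_i\sim\exp(-si)$. Under \eqref{gap}, we prove the following.
\begin{itemize}
\item Some method converges in all models of $\F$ if and only if $\F$ is compatible (Theorem~\ref{thveto}). In particular, no method converges under the weakest condition $q=p$ for two different values of $p$.
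\item Among such methods, the supremum of the exponents $r$ in a uniform bound $C\rho^{1-r}\eta^r$ under \eqref{source} is
\[ r_\F:=\frac{2\mu}{2\mu+2p_\F+1}. \]
One rule attains it up to a logarithm, for all members of $\F$ and all $\mu$ at once (Theorems~\ref{thupper} and~\ref{thexact}).
\item One rule converges in all models with $p<q$ and is of optimal order under \eqref{reg}, with a constant $C\exp(cD)$. For $p>0$, no method that converges in all these models has a subexponential constant (Theorems~\ref{threg} and~\ref{thlower}).
\item A method that matches the optimal rates of the modified Hanke-Raus rules in all models $(0,q)$, $q>0$, has no H\"older rate at a generic solution when $p>0$ and $\mu<1$ (Theorem~\ref{thpoint}).
\end{itemize}

The closest earlier results are those of \cite{kr,kn,kind}, in which the noise condition is fixed in advance. For random noise, Bauer and Rei{\ss} \cite{br} analysed the quasi-optimality rule in a Bayesian setting. Jahn \cite{jahn} proved convergence in probability under white noise by truncating the residual instead of smoothing it. We know of no earlier lower bounds for an unknown pair $(p,q)$.

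Section~\ref{secrules} constructs the two rules and estimates their errors. Section~\ref{seclower} contains the lower bounds, all of which come from one construction of noise.

\section{Heuristic Rules for Several Noise Models}\label{secrules}
In this section, $(p,q)$ is the model that actually holds. Thus $e\in\N_{2q}(K)$ and $\|e\|_p\le\eta$. The letter $C$ stands for constants that depend only on $p$, $q$, $K$ and, in Section~\ref{secpen}, on a tuning parameter $\varepsilon$. We abbreviate
\[
B(\alpha):=\|x_\alpha-\xd\|,\qquad V(\alpha):=\|x^\delta_\alpha-x_\alpha\|,\qquad
\Delta:=\inf_{0<\alpha\le1}\Big(B(\alpha)+\frac{\eta}{\alpha^{p+1/2}}\Big).
\]
As in \cite{kr}, a filter function $\Psi_\alpha$ defines a functional by $\psi^2(\alpha,z):=\sum_i\Psi_\alpha(\lambda_i)|z_i|^2$. The quasi-optimality functional $\pq$ has the filter $\alpha^2\lambda/(\lambda+\alpha)^4$.

\paragraph{Basic estimates}
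The functions $B$ and $V$ are continuous, $B$ is nondecreasing with $B(0+)=0$, and $V$ is nonincreasing. Condition \eqref{source} gives $B(\alpha)\le\rho\alpha^\mu$. We collect some further standard facts (cf.~\cite{kr,kn}).

\begin{proposition}\label{basic}
For $0<\beta\le\alpha\le1$,
\begin{gather}
\tfrac14\big(H^2+U_{1/2}^2\big)(\alpha,e)\le V^2(\alpha)\le\big(H^2+U_q^2\big)(\alpha,e),\qquad V(\alpha)\le\eta\,\alpha^{-p-\half},\label{Vest}\\
V(\beta)-V(\alpha)-B(\alpha)\le\|x^\delta_\alpha-x^\delta_\beta\|\le B(\alpha)+V(\beta),\label{diff}\\
\pq(\alpha,e)\le V(\alpha),\qquad\pq^2(\alpha,y)\le\tfrac\alpha2\,(B^2)'(\alpha)\le B^2(\alpha).\label{QO}
\end{gather}
Moreover, $V(\alpha)\to\infty$ as $\alpha\to0$.
\end{proposition}
\begin{proof}
We have
\[
V^2(\alpha)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\alpha}\Big)^2\frac{|e_i|^2}{\lambda_i},\qquad
\big(H^2+U_q^2\big)(\alpha,e)=\sum_i\min\Big\{1,\frac{\lambda_i}{\alpha}\Big\}^{2q+1}\frac{|e_i|^2}{\lambda_i}.
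\]
The quotient $\lambda/(\lambda+\alpha)$ lies between $\half\min\{1,\lambda/\alpha\}$ and $\min\{1,\lambda/\alpha\}$, which gives \eqref{Vest}. Comparing coefficients shows that $\|x_\alpha-x_\beta\|\le B(\alpha)$. It also shows that the norm of the noise part of $x^\delta_\alpha-x^\delta_\beta$ is at most $V(\beta)$, while the triangle inequality bounds this norm below by $V(\beta)-V(\alpha)$. This proves \eqref{diff}.

The first inequality in \eqref{QO} is a comparison of filters. The three terms in the second one equal $\sum_i\frac{\alpha^2}{(\lambda_i+\alpha)^2}\big(\frac{\lambda_i}{\lambda_i+\alpha}\big)^j|\langle\xd,v_i\rangle|^2$ for $j=2,1,0$.

If $V$ were bounded, then $\sum_i|e_i|^2/\lambda_i<\infty$ and hence $U_q(\alpha,e)\to0$ as $\alpha\to0$. The noise condition would then force $e=0$.
\end{proof}

\subsection{The Truncated Hanke-Raus Rule}
Let $\F$ be a compatible family containing $(p,q)$. The rule will depend on $\F$, but not on which member holds.

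For $\lambda\le\alpha$, the modified Hanke-Raus filter of \cite{kr} is equivalent to $\lambda^{2q}/\alpha^{2q+1}$. In a model with $p<q$, the very small eigenvalues contribute only $\mathcal O(\eta)$ to the functional and can be discarded. We keep the interval
\[
J_{p,q}(\alpha):=\Big[\max\big\{\alpha^{\frac{q+1/2}{q-p}},\exp(-1/\alpha)\big\},\ \alpha\Big]\quad\text{if }p<q,\qquad J_{p,p}(\alpha):=(0,\alpha],
\]
and let $\psi_\F$ be the functional with the filter
\[
\Psi_{\alpha,\F}(\lambda):=\sup_{(p',q')\in\F}\frac{\lambda^{2q'}}{\alpha^{2q'+1}}\,\mathbf 1_{J_{p',q'}(\alpha)}(\lambda).
\]
A truncated residual is also used in \cite{jahn}. Here the position of the cut is what determines the rate.

\begin{proposition}\label{propup}
Let $\Omega(\alpha):=\min\{\alpha^{-p_\F-1/2},\,\alpha^{-1}\exp(1/\alpha)\}$, where the first entry is omitted if $p_\F=\infty$. Then, for $\alpha\in(0,1]$,
\[
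\psi_\F(\alpha,y)\le2B(\alpha),\qquad\psi_\F(\alpha,e)\le\eta\,\Omega(\alpha).
\]
\end{proposition}
\begin{proof}
The filter vanishes for $\lambda>\alpha$ and is at most $1/\lambda$ otherwise. Hence $\psi_\F^2(\alpha,y)\le\sum_{\lambda_i\le\alpha}|\langle\xd,v_i\rangle|^2\le4B^2(\alpha)$.

For the second bound, it suffices to show that $\lambda^{q'-p}\alpha^{-q'-1/2}\le\Omega(\alpha)$ whenever $(p',q')\in\F$ and $\lambda\in J_{p',q'}(\alpha)$. If $q'\ge p$, the left-hand side is at most $\alpha^{-p-1/2}\le\Omega(\alpha)$. If $q'<p$, then $p'<q'$ by compatibility. The two lower bounds on $\lambda$ then give the two entries of $\Omega$, because
\begin{equation}\label{identity}
\big(q'+\tfrac12\big)\frac{p-p'}{q'-p'}=p+\tfrac12+\big(p'+\tfrac12\big)\frac{p-q'}{q'-p'}.
\end{equation}
\end{proof}

The noise condition provides a bound from below that survives the truncation.

\begin{lemma}\label{lemlow}
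There is $M=M(p,q,K)\ge1$ such that $V(\alpha)\le M\big(\psi_\F(\alpha,e)+\eta\big)$ for all $\alpha\in(0,1]$.
\end{lemma}
\begin{proof}
By \eqref{Vest} and the noise condition, $V\le\sqrt{1+K^2}\,U_q$. If $p=q$, then $U_q\le\psi_\F$. If $p<q$, every $\lambda\le\alpha$ outside $J_{p,q}(\alpha)$ satisfies
\[
\lambda^{q-p}\alpha^{-q-\half}\le\max\big\{1,\alpha^{-1}\exp(-(q-p)/\alpha)\big\}\le\frac1{q-p}.
\]
Thus $U_q(\alpha,e)\le\psi_\F(\alpha,e)+\eta/(q-p)$.
\end{proof}

We use $\psi_\F$ in a comparison of Lepskii type (cf.~\cite{lepskii,mp}), where it replaces the usual bound involving the noise level. Put $\ell(\alpha):=1+\log(1/\alpha)$ and let $\hat\alpha$ be the largest $\alpha\in(0,1]$ such that
\begin{equation}\label{rule}
\|x^\delta_\alpha-x^\delta_\beta\|\le\ell(\alpha)\,\psi_\F(\beta,y^\delta)\qquad\text{for all }\beta\in(0,\alpha).
\end{equation}
Here and below, a parameter is set to $1$ if its definition fails. The proofs show that this does not happen for data from the models under consideration.

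\begin{theorem}\label{thupper}
Let $\F$ be compatible. The method $y^\delta\mapsto x^\delta_{\hat\alpha}$ converges in every model $(p,q)\in\F$, and $V(\hat\alpha)\le C\Delta$. If $p_\F<\infty$, \eqref{source} holds and $\eta\le\rho$, then
\[
\|x^\delta_{\hat\alpha}-\xd\|\le C\Big(1+\log\frac\rho\eta\Big)\rho^{1-r_\F}\eta^{r_\F}.
\]
If $\F$ is finite and $K$ is prescribed, then $\ell$ may be replaced by a sufficiently large constant. For this $K$, the same assertions then hold without the logarithm.
\end{theorem}
\begin{proof}
Fix $\alpha_0\in(0,1]$, depending only on $M$, with $\ell(\alpha_0)\ge4M$. Take any $\sigma\in(0,1]$ and put $d:=B(\sigma)+\eta\sigma^{-p-1/2}$. Since $V$ is unbounded, there is a largest $\alpha\le\alpha_0$ with $V(\alpha)\ge4Md$. As $V(\sigma)\le d$, we have $\alpha<\sigma$. For $\beta<\alpha$, Proposition~\ref{propup} and Lemma~\ref{lemlow} give
\[
\psi_\F(\beta,y^\delta)\ge\frac{V(\beta)}M-\eta-2B(\beta)\ge\frac{V(\beta)}M-2d\ge\frac{V(\beta)}{2M}.
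\]
By \eqref{diff}, $\|x^\delta_\alpha-x^\delta_\beta\|\le d+V(\beta)\le2V(\beta)$. Hence $\alpha$ satisfies \eqref{rule}. By continuity in $\alpha$, the set of solutions of \eqref{rule} contains its supremum. So $\hat\alpha$ exists, and
\[
V(\hat\alpha)\le V(\alpha)\le\max\{4Md,V(\alpha_0)\}\le\max\{4M,1/\alpha_0\}\,d.
\]
Taking the infimum over $\sigma$ yields $V(\hat\alpha)\le C\Delta$.

Now let $\beta\in(0,1]$. If $\hat\alpha\le\beta$, the error is at most $B(\beta)+C\Delta$. If $\hat\alpha>\beta$, then \eqref{rule} bounds it by $\ell(\hat\alpha)\big(2B(\beta)+\eta\Omega(\beta)\big)+B(\beta)+V(\beta)$. In both cases,
\begin{equation}\label{both}
\|x^\delta_{\hat\alpha}-\xd\|\le C\,\ell(\max\{\hat\alpha,\beta\})\big(B(\beta)+\eta\Omega(\beta)\big).
\end{equation}
The choice $\beta=(\eta/\rho)^{1/(\mu+p_\F+1/2)}$ gives the rate.

For convergence, fix $\sigma\in(0,1]$. We use $V(\hat\alpha)\le C\Delta$ if $\hat\alpha\le\sigma$, and \eqref{both} otherwise, to obtain
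\[
\|x^\delta_{\hat\alpha}-\xd\|\le B(\sigma)+C\ell(\sigma)\inf_{0<\beta\le1}\big(B(\beta)+\eta\Omega(\beta)\big).
\]
Let first $\eta\to0$ and then $\sigma\to0$.

For the last assertion, take $\ell\equiv4\max_\F M$ and $\alpha_0=1$ in the same proof.
\end{proof}

\subsection{The Penalised Quasi-Optimality Rule}\label{secpen}
We turn to the family
\[
\F_0:=\{(p,q):0\le p<q\le\tfrac12\}\cup\{(\tfrac12,\tfrac12)\}.
\]
It is compatible, and no model can be added without losing this property. Theorem~\ref{thupper} gives a convergent rule, but no rate for $p>0$, since then $p_{\F_0}=\infty$. We shall recover the optimal order under \eqref{reg}.

The first step is a growth estimate for the propagated noise. It is a variant of the familiar self-improvement of Muckenhoupt-type conditions (cf.~\cite{am}).

\begin{lemma}\label{growth}
Let $(p,q)\in\F_0$. There is $\kappa=\kappa(p,q,K)\in(0,1]$ such that
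\[
V(\alpha)\le2\theta^\kappa\big(V(\theta\alpha)+\eta\,\alpha^{-p-\half}\big)\qquad\text{for all }\alpha,\theta\in(0,1].
\]
\end{lemma}
\begin{proof}
The function $W^2:=(H^2+U_q^2)(\cdot,e)$ is continuous. Between consecutive eigenvalues,
\[
-\alpha(W^2)'=(2q+1)U_q^2\ge\frac{2q+1}{1+K^2}\,W^2.
\]
Therefore $V(\alpha)\le W(\alpha)\le s^{(q+1/2)/(1+K^2)}W(s\alpha)$ for $s\in(0,1]$. If $q=\half$, then $W\le2V$ by \eqref{Vest}, and we take $s=\theta$. Otherwise $p<q$, and we define $s$ by $s^{q+1/2}=\theta^{q-p}$. Splitting the sum for $W(s\alpha)$ at $\theta\alpha$ gives
\[
W(s\alpha)\le H(\theta\alpha,e)+(s\alpha)^{-q-\half}(\theta\alpha)^{q-p}\eta\le2V(\theta\alpha)+\eta\,\alpha^{-p-\half}.
\]
This is the claim with $\kappa=(q-p)/(1+K^2)$.
\end{proof}

Define
\[
\Lambda(\alpha):=\max_{\alpha\le\beta\le1}\frac{\|x^\delta_\alpha-x^\delta_\beta\|^2}{\pq^2(\beta,y^\delta)}.
\]
Raus and H\"amarik \cite{rh} use the same quotient, unsquared, in a posteriori estimates for the local minimisers of $\pq$. We treat $\Lambda$ as an empirical counterpart of $D$ and use it as a penalty. Fix $\varepsilon>0$, let $\hat\alpha$ be given by \eqref{rule} with $\F=\F_0$, and set
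\[
\tilde\alpha\in\argmin_{0<\alpha\le1}\ \alpha\exp\big(\varepsilon\Lambda(\alpha)\big),\qquad\alpha_*:=\min\{\hat\alpha,\tilde\alpha\}.
\]
None of $\eta,p,q,K,\mu,\rho,D$ enters this choice.

\begin{theorem}\label{threg}
The method $y^\delta\mapsto x^\delta_{\alpha_*}$ converges in every model $(p,q)\in\F_0$. If $\xd$ satisfies \eqref{reg}, then
\[
\|x^\delta_{\alpha_*}-\xd\|\le C\exp(600\,\varepsilon D)\,\Delta.
\]
If also \eqref{source} holds and $\eta\le\rho$, the error is at most $C\exp(600\,\varepsilon D)\rho^{1-r}\eta^r$ with the optimal exponent $r=\frac{2\mu}{2\mu+2p+1}$.
\end{theorem}
\begin{proof}
\emph{Existence.} Since $V$ is unbounded, $y^\delta\ne0$. So $\pq(\cdot,y^\delta)$ is positive and $\Lambda$ is continuous. By \eqref{diff} and \eqref{QO},
\begin{equation}\label{key}
V(\alpha)\le V(\beta)+B(\beta)+\sqrt{\Lambda(\alpha)}\,\big(\pq(\beta,y)+V(\beta)\big),\qquad\alpha\le\beta\le1.
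\end{equation}
Lemma~\ref{growth} gives $V(\alpha)\ge\half V(1)\alpha^{-\kappa}-\eta$. By \eqref{key} with $\beta=1$, $\Lambda(\alpha)$ grows at least like $\alpha^{-2\kappa}$ as $\alpha\to0$. Hence $\tilde\alpha$ exists.

By monotonicity,
\begin{equation}\label{split}
\|x^\delta_{\alpha_*}-\xd\|\le\min\{B(\hat\alpha),B(\tilde\alpha)\}+V(\hat\alpha)+V(\tilde\alpha).
\end{equation}
Theorem~\ref{thupper} shows that $V(\hat\alpha)\le C\Delta$, and that $B(\hat\alpha)\le\|x^\delta_{\hat\alpha}-\xd\|+V(\hat\alpha)$ tends to zero with $\eta$, uniformly in $e$. It remains to study $\tilde\alpha$.

\emph{Convergence.} Suppose that $V(\tilde\alpha)$ stays away from zero along a sequence of noise elements with $\eta\to0$. Then $t:=\log(1/\tilde\alpha)\to\infty$ by \eqref{Vest}. Since $\Lambda(1)=0$, minimality gives $\Lambda(\tilde\alpha)\le t/\varepsilon$.

Integrate the middle inequality of \eqref{QO} against $\mathrm d\alpha/\alpha$ over $[\tilde\alpha^{\kappa/4},\tilde\alpha^{\kappa/8}]$. This interval has measure $\kappa t/8$, so it contains a point $\beta$ with
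\[
t\,\pq^2(\beta,y)\le\tfrac4\kappa\,B^2(\tilde\alpha^{\kappa/8}).
\]
At this point, Lemma~\ref{growth} yields
\[
V(\beta)\le2\tilde\alpha^\kappa\beta^{-2}\big(V(\tilde\alpha)+\eta\big)\le2\tilde\alpha^{\kappa/2}\big(V(\tilde\alpha)+\eta\big).
\]
Inserting both bounds into \eqref{key}, we find
\[
V(\tilde\alpha)\le C\,B(\tilde\alpha^{\kappa/8})+C(1+\sqrt t)\exp(-\kappa t/2)\big(V(\tilde\alpha)+\eta\big).
\]
For large $t$, the term $V(\tilde\alpha)$ on the right can be absorbed. Then $V(\tilde\alpha)\to0$, a contradiction. Convergence follows from \eqref{split}.

\emph{The estimate under \eqref{reg}.} Put $L:=6\sqrt D$, and let $S$ be the sum on the right of \eqref{reg}. Then $B^2\le(1+D)S$ and $S\le16\pq^2(\cdot,y)$. Hence $B\le L\pq(\cdot,y)$ on $(0,1)$, and by continuity at $1$. Integrating \eqref{QO} now gives
\begin{equation}\label{Bgrowth}
s^{1/L^2}B(\alpha)\le B(s\alpha)\le sB(\alpha),\qquad1\le s\le1/\alpha.
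\end{equation}

Let $\alpha_1$ be the largest $\alpha\in(0,1]$ with $B(\alpha)\le2LV(\alpha)$, and put $V_1:=V(\alpha_1)>0$. If $\alpha_1<1$, then $B(\alpha_1)=2LV_1$, and for $\beta\in[\alpha_1,1]$ we have
\[
\pq(\beta,y^\delta)\ge\frac{B(\beta)}L-V(\beta)\ge\frac{B(\beta)}{2L},\qquad\|x^\delta_{\alpha_1}-x^\delta_\beta\|\le B(\beta)+V_1\le2B(\beta).
\]
Thus $\Lambda(\alpha_1)\le16L^2$, which is trivially true for $\alpha_1=1$ as well.

Next, let $Z:=\eta\,\alpha_1^{-p-1/2}/V_1\ge1$. If $\beta\le\sqrt Z\alpha_1$, then $\eta\beta^{-p-1/2}\ge\sqrt Z\,V_1$. If $\sqrt Z\alpha_1<\beta\le1$, then $\alpha_1<1$, and \eqref{Bgrowth} gives $B(\beta)\ge Z^{1/(2L^2)}V_1$. Hence $\Delta\ge Z^{1/(2L^2)}V_1$, and in particular
\begin{equation}\label{Z}
V_1\le\Delta,\qquad V_1^2\log Z\le L^2\Delta^2.
\end{equation}

Put $u:=\log(\alpha_1/\tilde\alpha)$. Minimality of $\tilde\alpha$ gives $0\le\Lambda(\tilde\alpha)\le16L^2+u/\varepsilon$. So $\tilde\alpha\le\exp(16\varepsilon L^2)\alpha_1$, and by \eqref{Bgrowth} and \eqref{Z},
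\[
B(\tilde\alpha)\le2L\exp(576\,\varepsilon D)\,\Delta.
\]
If $u\le0$, then $V(\tilde\alpha)\le V_1\le\Delta$. If $u>0$, then \eqref{key} with $\beta=\alpha_1$ gives
\[
V(\tilde\alpha)\le CL^2V_1\sqrt{1+u}.
\]
Lemma~\ref{growth} with $\alpha=\alpha_1$ and $\theta=\exp(-u)$ then shows that $\exp(\kappa u)\le CL^2Z\sqrt{1+u}$. Consequently $1+u\le C(L^2+\log Z)$, and \eqref{Z} yields $V(\tilde\alpha)\le CL^3\Delta$.

Inserting these bounds into \eqref{split} proves the estimate. The last assertion follows from $\Delta\le2\rho^{1-r}\eta^r$.
\end{proof}

For $p<q\le\half$, the theorem removes the need to know $q$ from the optimal-order results \cite[Theorems~4 and~6]{kr}. It also covers all $\mu\le1$, whereas those results require $\mu\le\half-q$ and $\mu\le1-q$, respectively.

Our rules have four apparent weaknesses. The family has to be compatible, the index $p$ is replaced by $p_\F$, the constant in Theorem~\ref{threg} is exponential in $D$, and that theorem gives no rate without \eqref{reg}. We now show that each of them is forced.

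\section{Lower Bounds}\label{seclower}
Throughout this section we assume \eqref{gap}. Then every interval $(\gamma\sigma,\sigma]$ with $\sigma\in(0,1]$ contains an eigenvalue. Put
\[
c_\gamma:=(1-\sqrt\gamma)^{-1/2},\qquad K_0:=1+2c_\gamma\gamma^{-2}.
\]
We fix any $K\ge K_0$, and the method may depend on it. From now on, $C$ denotes constants that are independent of the running index in a proof.

As in \cite{veto}, and in the lower bounds for adaptive estimation that go back to \cite{lepskii}, we explain the same data in two ways:
\begin{equation}\label{two}
T(\xd+h)+g=T\xd+(Th+g).
\end{equation}
The difficulty is that both $g$ and $Th+g$ must satisfy a noise condition. The next lemma achieves this and leaves the spectral position $\tau$ of $g$ free.

\begin{lemma}\label{hide}
Let $q\in[0,\half]$, $h\in X$, $\tau\in(0,1]$ and $m>0$ satisfy $\|Th\|_q\le m$ and $\tau^{q+1/2}\|h\|\le m$. Then there is $g\in Y$ such that
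\[
g\in\N_1(K_0),\qquad Th+g\in\N_{2q}(K_0),\qquad\|g\|_p\le K_0\,m\,\tau^{p-q}\quad\text{for all }p\in[0,\tfrac12].
\]
\end{lemma}
\begin{proof}
For $j\ge0$, choose $i_j$ with $\lambda_{i_j}\in(\gamma^{j+1}\tau,\gamma^j\tau]$, and set $f:=\sum_{j\ge0}\gamma^{-j/4}\sqrt{\lambda_{i_j}}\,u_{i_j}$. Then
\[
\|f\|_p^2\le\tau^{2p+1}\sum_{j\ge0}\gamma^{j/2}=c_\gamma^2\tau^{2p+1}.
\]
We claim that, for all $s\in[0,\half]$ and $\alpha\in(0,1]$,
\begin{equation}\label{f}
U_s(\alpha,f)\ge\gamma^2\min\{1,\tau/\alpha\}^{s+\half},\qquad H(\alpha,f)\le c_\gamma\gamma^{-2}U_s(\alpha,f).
\end{equation}
If $\alpha\ge\tau$, then $H(\alpha,f)=0$, and the term $j=0$ gives the first inequality. Otherwise $\gamma^j\tau\le\alpha<\gamma^{j-1}\tau$ for some $j\ge1$. Then $\gamma^2\alpha<\lambda_{i_j}\le\alpha$, so $U_s(\alpha,f)\ge\gamma^2\gamma^{-j/4}$. Also $H^2(\alpha,f)\le\sum_{l<j}\gamma^{-l/2}\le c_\gamma^2\gamma^{-j/2}$. This proves \eqref{f}.

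Take $g:=2\gamma^{-2}m\,\tau^{-q-1/2}f$. It satisfies the norm bounds and lies in $\N_1(K_0)$. Furthermore,
\[
\big(H^2+U_q^2\big)^{1/2}(\alpha,Th)\le\min\big\{\|h\|,\alpha^{-q-\half}\|Th\|_q\big\}\le m\max\{\tau,\alpha\}^{-q-\half}\le\tfrac12U_q(\alpha,g).
\]
Hence $U_q(\alpha,Th+g)\ge\half U_q(\alpha,g)>0$ and $H(\alpha,Th+g)\le(\half+c_\gamma\gamma^{-2})U_q(\alpha,g)$. Thus $Th+g\in\N_{2q}(K_0)$.
\end{proof}

The element $g$ satisfies the strongest noise condition, so it is admissible in every model. All noise elements used below lie in $Y$. What is hidden from the method is therefore the norm in which the noise is \emph{small}. If one postulated that $p$ is the least index for which $\|e\|_p$ is \emph{finite}, then $p$ could be read off from the data. Neither \cite[Section~2]{kr} nor the present paper assumes this.

\subsection{The Veto for the Noise Norm}

\begin{theorem}\label{thveto}
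Assume \eqref{gap} and $K\ge K_0$. Let $R$ converge in $(p,q)$ with constant $K$, and let $0\le p'<p$. Then
\[
E^K_{p',p'}(\xd,\eta)=\infty\qquad\text{for all }\xd\in X\text{ and }\eta>0.
\]
Consequently, some method converges in all models of a family $\F$ if and only if $\F$ is compatible.
\end{theorem}
\begin{proof}
Given $N>0$, take $h=Nv_i$ with $i$ so large that $m:=\|Th\|_{p'}\le\eta/(1+K_0)$. Lemma~\ref{hide}, with $p'$ in the role of $q$, applies for all small $\tau$. It gives $Th+g\in\N_{2p'}(K)$ and $\|Th+g\|_{p'}\le\eta$.

As $\tau\to0$, we have $\|g\|_p\le K_0m\tau^{p-p'}\to0$. So the value of $R$ at the data \eqref{two} tends to $\xd+h$. Hence $E^K_{p',p'}(\xd,\eta)\ge N$, and $N$ was arbitrary. This shows that compatibility is necessary. It is sufficient by Theorem~\ref{thupper}.
\end{proof}

Thus a method that converges in some model with $p>0$ has infinite worst-case error in the model $(0,0)$. That model is the standard setting of the unmodified Hanke-Raus rule \cite{hr,kind}.

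\subsection{The Uniform Convergence Rates}
If $p'<q'$, then decreasing $\tau$ in Lemma~\ref{hide} makes $g$ larger in $\|\cdot\|_{p'}$. We can then take $\tau$ only polynomially small, and the veto turns into a loss in the exponent. We prove this in a form that allows for the regularity condition.

\begin{theorem}\label{thlower}
Assume \eqref{gap} and $K\ge K_0$. Let $0\le p'<q'<p\le q\le\half$, $0<\mu\le1$, and
\[
\frac{\mu}{\mu+A}<r\le1,\qquad\text{where }A:=\big(q'+\tfrac12\big)\frac{p-p'}{q'-p'}.
\]
Suppose that $R$ converges in $(p',q')$ with constant $K$. Suppose also that, for some function $\Gamma:[1,\infty)\to[1,\infty)$,
\begin{equation}\label{Gamma}
E^K_{p,q}(\xd,\eta)\le\Gamma(D)\,\rho^{1-r}\eta^r
\end{equation}
whenever $\xd$ satisfies \eqref{source} and \eqref{reg}, and $0<\eta\le\rho$. Then there is $c>0$ such that $\Gamma(D)\ge\exp(cD)$ for all large $D$.
\end{theorem}
\begin{proof}
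Suppose not. Then there is an increasing sequence $(D_n)_{n\ge1}$ with $\log\Gamma(D_n)\le4^{-n}D_n$. We may let it grow so fast that the integers $s_0:=0$ and $s_n:=\lfloor2^{-n-1}\gamma^4D_n\rfloor$ increase strictly. Note that
\begin{equation}\label{small}
\log\Gamma(D_n)=o(s_n).
\end{equation}

\emph{The solutions.} For $j\ge0$, let $w_j$ be one of the vectors $v_i$ whose eigenvalue $\sigma_j$ lies in $(\gamma^{j+1},\gamma^j]$, with $\sigma_0=1$. Put $a_j:=(2\gamma^{-4}/D_n)^{1/2}$ for $s_{n-1}\le j<s_n$, and
\[
\xd:=\sum_{j\ge0}a_jw_j,\qquad z_n:=\sum_{j<s_n}a_jw_j+w_{s_n}.
\]
Then $\|\xd\|^2\le\sum_{n\ge1}2^{-n}=1$ and $\|z_n\|^2\le2$. Write $\sigma:=\sigma_{s_n}\le\gamma^{s_n}$. The element $z_n$ satisfies \eqref{source} with $\rho=2\sigma^{-\mu}$.

It also satisfies \eqref{reg} with $D=D_n$. Indeed, the left-hand side of \eqref{reg} vanishes for $\alpha<\sigma$. For $\sigma\le\alpha<1$, there is $j<s_n$ with $\sigma_{j+1}\le\alpha<\sigma_j$. Then $\alpha/\sigma_j\ge\gamma^2$, and the right-hand side is at least $D_n\gamma^4a_j^2\ge2\ge\|z_n\|^2$.

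\emph{The noise.} Put $b:=q'+\half$ and $A_0:=\mu(1-r)/r<A$. For real $k$, let
\[
A_1(k):=b-k(q'-p'),\qquad A_2(k):=b+k(p-q').
\]
At $k_0:=b/(q'-p')>1$, we have $A_1(k_0)=0$ and $A_2(k_0)=A$. So we can fix $k\in(1,k_0)$ with $A_1:=A_1(k)>0$ and $A_2:=A_2(k)>A_0$.

The difference $h_n:=z_n-\xd$ involves only eigenvalues at most $\sigma$, and it satisfies $\|h_n\|\le2$ and $\|h_n\|\to1$. Apply Lemma~\ref{hide} to $h_n$, with $q'$ in the role of $q$, $\tau=\sigma^k$ and $m=2\sigma^b$. We obtain $g_n\in\N_1(K)\cap Y$ with $Th_n+g_n\in\N_{2q'}(K)$ and
\[
\|Th_n+g_n\|_{p'}\le2\sigma^{p'+\half}+2K_0\sigma^{A_1}\to0,\qquad\|g_n\|_p\le2K_0\sigma^{A_2}.
\]

\emph{The contradiction.} Convergence in $(p',q')$ at the fixed element $\xd$ gives $R(Tz_n+g_n)\to\xd$. On the other hand, \eqref{Gamma} and \eqref{small} give, for large $n$,
\[
\|R(Tz_n+g_n)-z_n\|\le C\,\Gamma(D_n)\,\sigma^{r(A_2-A_0)}\le C\,\Gamma(D_n)\,\gamma^{r(A_2-A_0)s_n}\to0.
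\]
Together these contradict $\|z_n-\xd\|\to1$.
\end{proof}

By \eqref{identity}, $A>p+\half$, so the theorem applies to the optimal exponent $r=2\mu/(2\mu+2p+1)$. Convergence in a single further model with $q'<p$ thus already forces an exponential constant. Conversely, Theorem~\ref{threg} attains $C\exp(cD)$ for any prescribed $c>0$. The conclusion of Theorem~\ref{thlower} is therefore sharp.

Without the regularity condition, we obtain the exact exponent.

\begin{theorem}\label{thexact}
Assume \eqref{gap} and $K\ge K_0$. Let $\F$ be compatible, $(p,q)\in\F$ and $0<\mu\le1$. Consider the methods that converge with constant $K$ in all models of $\F$, and the estimate
\begin{equation}\label{unif}
E^K_{p,q}(\xd,\eta)\le C\rho^{1-r}\eta^r\qquad\text{for all $\xd$ with \eqref{source} and all }0<\eta\le\rho,
\end{equation}
where $r\in(0,1]$ and $C$ is independent of $\xd$, $\rho$ and $\eta$. If $r>r_\F$, none of these methods satisfies \eqref{unif}. If $r<r_\F$, or if $r=r_\F$ and $\F$ is finite, one of them does. Here $r_\F:=0$ when $p_\F=\infty$.
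\end{theorem}
\begin{proof}
The positive assertions follow from Theorem~\ref{thupper}. Let $r>r_\F$ and suppose that \eqref{unif} holds.

If $p_\F>p$, then by \eqref{peff} and \eqref{identity} there is $(p',q')\in\F$ with $p'<q'<p$ and $r>\mu/(\mu+A)$. This contradicts Theorem~\ref{thlower} with a constant function $\Gamma$.

If $p_\F=p$, apply Lemma~\ref{hide} with $h=\lambda_i^\mu v_i$, $\tau=\lambda_i$ and $m=\lambda_i^{\mu+q+1/2}$. The solutions $h$ and $2h$ satisfy \eqref{source} with $\rho=2$. By \eqref{two}, they produce the same data with admissible noise of level at most $(1+K_0)\lambda_i^{\mu+p+1/2}$. Hence $\lambda_i^\mu\le C\lambda_i^{r(\mu+p+1/2)}$ for all large $i$, which is false for $r>r_\F$.
\end{proof}

We have $p_\F=p$ for all members of $\F$ exactly when the intervals $[p,q]$, $(p,q)\in\F$, have a common point. In other words, no exponent is lost precisely when a single value of $q$ meets the noise assumptions of \cite{kr} for the whole family.

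For example, let $\F=\{(0,\frac14),(\half,\half)\}$ and $\mu=1$. The second model on its own admits the exponent $\half$. Asking for mere convergence in the first model raises the effective index of the second to $1$ and lowers its best exponent to $\frac25$.

\subsection{The Rates for Individual Solutions}
The rates in \cite{kr} are stated for a fixed solution, with constants that may depend on it. Our last result shows that the conflict persists under this reading.

A finite linear combination of the $v_i$ with nonzero first coefficient satisfies \eqref{reg} for some $D$, and also every source condition. For such a solution, \cite[Theorem~6]{kr} with $p=0$ and $\mu=1-q$ gives the rate
\begin{equation}\label{HRrate}
E^K_{0,q}(\xd,\eta)=\mathcal O\big(\eta^{\frac{2-2q}{3-2q}}\big)
\end{equation}
for the modified Hanke-Raus rule with exponent $q$. The rule of Theorem~\ref{threg} achieves \eqref{HRrate} for all $q\in(0,\half]$ at once.

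\begin{theorem}\label{thpoint}
Assume \eqref{gap} and $K\ge K_0$. Let $R$ satisfy \eqref{HRrate} for all $q\in(0,\half]$ and all finite linear combinations $\xd$ of the $v_i$ with $\langle\xd,v_1\rangle\ne0$. Let $0<p\le\half$ and $0<\mu<1$. Then the set of all $\omega\in X$ such that
\[
E^K_{p,1/2}\big((T^*T)^\mu\omega,\eta\big)=\mathcal O(\eta^r)\qquad\text{for some }r>0
\]
is meagre in $X$.
\end{theorem}
\begin{proof}
This set is contained in the union over $n\ge1$ of
\[
G_n:=\big\{\omega:\ E^K_{p,1/2}((T^*T)^\mu\omega,\eta)\le\eta^{1/n}\text{ for all }\eta\le1/n\big\}.
\]
Suppose that some $G_n$ is dense in a ball. After shrinking the ball, its centre $\omega_0$ is a finite linear combination of the $v_i$ with $\langle\omega_0,v_1\rangle\ne0$. Let $2\zeta$ be its radius, and put $\xd:=(T^*T)^\mu\omega_0$ and $k:=2n/p$. Since $(2\mu+1)/3>\mu$, we can fix $q\in(0,p/2]$ so small that
\[
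\nu:=\big(\mu+\tfrac12-kq\big)\frac{2-2q}{3-2q}>\mu.
\]

For each $i$, write $\lambda=\lambda_i$ and choose $\omega\in G_n$ with $\|\omega-\omega_0-\zeta v_i\|\le\half\zeta\lambda^{\mu+1}$. Then $h:=(T^*T)^\mu(\omega-\omega_0)$ satisfies
\[
\tfrac12\zeta\lambda^\mu\le\|h\|\le2\zeta\lambda^\mu,\qquad\|Th\|_s\le2\zeta\lambda^{\mu+s+\half}\quad\text{for }s\in[0,\tfrac12].
\]
Lemma~\ref{hide} with $\tau=\lambda^k$ and $m=2\zeta\lambda^{\mu+q+1/2}$ provides $g\in\N_1(K)$ with $Th+g\in\N_{2q}(K)$ and
\[
\|g\|_p\le C\lambda^{k(p-q)}\le C\lambda^n,\qquad\|Th+g\|_0\le C\lambda^{\mu+\half-kq}.
\]
For large $i$, the value of $R$ at the data \eqref{two} lies within $C\lambda$ of $\xd+h$, because $\omega\in G_n$. By \eqref{HRrate}, it also lies within $C\lambda^\nu$ of $\xd$. Hence $\|h\|=o(\lambda^\mu)$, a contradiction. So every $G_n$ is nowhere dense.
\end{proof}

By \cite[Theorem~1]{kr}, the quasi-optimality rule has a H\"older rate in the model $(p,\half)$ for every $\omega\ne0$. Under \eqref{gap}, therefore, no single method has both this guarantee and the guarantees of all the modified Hanke-Raus rules. This includes any data-driven selection among these rules.

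\section{Conclusion}
We have determined what the exponent $q$ in the modified heuristic rules is worth, for operators with bounded ratios of consecutive singular values. Under the weakest noise condition $q=p$, no method can serve two values of $p$. For $p<q$, convergence is possible without knowing either index, and the best uniform exponent is obtained by replacing $p$ with the effective index \eqref{peff}. The regularity condition restores the optimal order. Whenever the effective index exceeds $p$, however, the error constant must then grow exponentially in the regularity constant.

The two rules were designed to show that these limits are reached. They use the spectral decomposition of $T$, and we make no claim about their numerical efficiency. We have not decided whether the exponent $r_\F$ itself can be attained when $K$ is unknown or $\F$ is infinite.

\end{document}
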